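# The limits of convex integration of Fenchel subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a proper lower semicontinuous (lsc) convex function $g$ on a real Banach space, we describe the Fenchel subdifferentials of all lsc functions with closed convex hull $g$, and construct a function having the smallest one. In spaces with the Radon–Nikodým property, it follows that Rockafellar's formula recovers $g$ from all the nonempty ones, at every base point, exactly when $g$ is epi-pointed or is a continuous affine function restricted to a closed affine subspace. We also show that in every Banach space the formula gives the greatest lsc lower bound obtainable from a nonempty subdifferential and the value at the base point.

**Key words** Fenchel subdifferential, integration, closed convex hull, epi-pointed function, slice.

**AMS subject classification** *Primary* 52A41, 47H05; *Secondary* 46B22.

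**Abbreviated title** Limits of convex integration

## 1 Introduction

Rockafellar [17] showed that a proper lsc convex function on a Banach space can be rebuilt from its Fenchel subdifferential by summing along finite chains. His formula makes sense for any lsc function $f$ with $\operatorname{dom}\partial f\neq\emptyset$, and produces a convex minorant $\widehat f$, the *convex integral* of $\partial f$. One may then ask whether $\widehat f$ is the closed convex hull $\overline{\mathrm{co}}\,f$.

In $\mathbb R^d$, this was proved for strongly coercive functions by Bachir, Daniilidis and Penot [1]. Benoist and Daniilidis [3] proved it for epi-pointed functions, and gave a counterexample in $\mathbb R^2$ which is not epi-pointed. They later treated spaces with the Radon–Nikodým property (in short RNP) [4]. Further formulas, involving suitable lsc envelopes of $f$, were obtained in Banach and locally convex spaces in [8] and [9]. These results give sufficient conditions. To see how far they can be improved, we consider two questions.

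($\mathcal Q_1$) For which convex functions $g$ does $\overline{\mathrm{co}}\,f=g$ imply $\widehat f=g$?

($\mathcal Q_2$) When $\widehat f\ne\overline{\mathrm{co}}\,f$, could another formula extract a better lower bound from $\partial f$?

We answer both in an arbitrary real Banach space. The main step (Theorem 7) determines all the sets on which a lsc function can touch a prescribed closed convex hull $g$. There is always a smallest one, formed by the points near which the epigraph of $g$ has arbitrarily small slices. This reduces ($\mathcal Q_1$) to the integration of an explicit operator for each base point. It also shows that epi-pointedness is necessary, except for continuous affine functions restricted to closed affine subspaces (Corollary 9). The answer to ($\mathcal Q_2$) is negative for lsc lower bounds: $\widehat f$ is an epigraphical limit of lsc functions having exactly the same subdifferential as $f$ and the same value at the base point (Theorem 14).

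Two earlier results are close to these. Huff and Morris [12] found, in each space without the RNP, a closed bounded set on which no nonzero functional attains its supremum. Its indicator function is one epi-pointed counterexample, whereas Theorem 7 provides the extremal function for every prescribed hull. It is also known that $\widehat f$ is the least normalized convex function whose subdifferential *contains* $\partial f$, see [2]. Theorem 14 requires *equality* of the subdifferentials, so all additional subgradients have to be removed.

Section 2 contains the notation and a first example. Section 3 deals with ($\mathcal Q_1$), and Section 4 with ($\mathcal Q_2$).

## 2 Convex integration

Let $X$ be a real Banach space and let $Z=X\times\mathbb R$, normed by $\|x\|+|\tau|$. For $p\in X^*$ we write $(p,-1)$ for the functional $(x,\tau)\mapsto\langle p,x\rangle-\tau$. Functions $f:X\to\mathbb R\cup\{+\infty\}$ are assumed proper, lsc, and minorized by a continuous affine function. Thus $\overline{\mathrm{co}}\,f$ is the restriction of $f^{**}$ to $X$, and its epigraph is the closed convex hull of $\operatorname{epi}f$. We write $p\in\partial f(x)$ if $f(x)$ is finite and $f\ge f(x)+\langle p,\cdot-x\rangle$.

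Given a base point $x_0\in\operatorname{dom}\partial f$, the convex integral is

$$\widehat f(x)=f(x_0)+\sup\Big\{\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,x-x_n\rangle\Big\},\tag{1}$$

where $n\geq1$, $x_1,\dots,x_n\in X$, and $x_i^*\in\partial f(x_i)$ for $0\le i\le n$. By adding subgradient inequalities, taking $x_1=x_0$, and appending a pair to a chain, one obtains respectively

$$\widehat f\le\overline{\mathrm{co}}\,f,\qquad \widehat f(x_0)=f(x_0),\qquad \partial f\subseteq\partial\widehat f.\tag{2}$$

From now on $g$ denotes a proper lsc convex function, and $\mathcal L(g)$ is the set of lsc functions with closed convex hull $g$. We call $g$ *recoverable* if $\widehat f=g$ for every $f\in\mathcal L(g)$ and every base point in $\operatorname{dom}\partial f$.

The *contact set* of $f\in\mathcal L(g)$ is $K(f)=\{x\in\operatorname{dom}g:f(x)=g(x)\}$. Since $f$ and $g$ have the same continuous affine minorants,

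$$\partial f(x)=\partial g(x)\ \text{ if }x\in K(f),\qquad \partial f(x)=\emptyset\ \text{ otherwise.}\tag{3}$$

A set $K\subseteq\operatorname{dom}g$ is *$g$-closed* if it contains every $x\in\operatorname{dom}g$ such that $(x_n,g(x_n))\to(x,g(x))$ for some $x_n\in K$. Lower semicontinuity of $f$ shows that $K(f)$ is $g$-closed.

A *slice* of $A\subseteq Z$ is a nonempty set of the form $A\cap\{\ell>\alpha\}$ with $\ell\in Z^*$. The set $A$ is *dentable* if it has slices of arbitrarily small diameter. If $X$ has the RNP, every nonempty bounded subset of $Z$ is dentable (see [16]). We shall use two elementary facts.

(S1) A subset of a nonempty closed convex set $C$ has closed convex hull $C$ if and only if it meets every slice of $C$.

(S2) Let $T$ be convex and $\alpha<\alpha'$. If $\emptyset\ne T\cap\{\ell>\alpha\}\subseteq\{\ell>\alpha'\}$, then $T\subseteq\{\ell>\alpha\}$.

The first is the separation theorem. The second holds because $\ell(T)$ is an interval.

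The function $g$ is *epi-pointed* if $\operatorname{dom}g^*$ has nonempty norm interior. The relation of this notion to slices is standard.

**Lemma 1** *(a) If $p\in\operatorname{int}(\operatorname{dom}g^*)$, every set $\{(x,\tau)\in\operatorname{epi}g:\langle p,x\rangle-\tau\ge\alpha\}$ is bounded.*

*(b) Every bounded slice of $\operatorname{epi}g$ is defined by a functional $(p,-1)$ with $p\in\operatorname{int}(\operatorname{dom}g^*)$.*

**Proof** The function $g^*$ is continuous on the interior of its domain. Hence $p$ lies in this interior exactly when, for some $r>0$ and $c\in\mathbb R$,

$$g-p\ge r\|\cdot\|-c.\tag{4}$$

This gives (a). A bounded slice contains no vertical half-line, so it is defined by an inequality $\langle p,x\rangle-\tau>\alpha$. Then $\{g-p<-\alpha\}$ is nonempty and bounded. By convexity, $g-p$ grows at least linearly outside some ball. It is bounded below on that ball, so (4) holds. $\square$

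Without the RNP, integration can fail even when the function is subdifferentiable throughout a bounded domain.

**Example 2** Let $X=c_0\times\mathbb R$. Let $Q_k$ be the set of $y\in c_0$ with $|y_j|=1$ for $j\le k$ and $y_j=0$ for $j>k$. Put

$$v=(0,1),\qquad A=\{v\}\cup\bigcup_{k\ge1}\big(Q_k\times\{-1/k\}\big).$$

Set $f(y,s)=s^2$ on $A$ and $f=+\infty$ elsewhere. The set $A$ is bounded and $1$-separated, so $f$ is lsc and $\operatorname{dom}f^*=X^*$.

For $y\in Q_k$, regarded also as an element of $\ell_1$, we have $(y,-2/k)\in\partial f(y,-1/k)$. Indeed, the gap in the subgradient inequality at $(y',s')\in A$ is
$$(s'+1/k)^2+k-\langle y,y'\rangle.$$
Likewise $(0,2)\in\partial f(v)$, with gap $(s'-1)^2$. Each gap is bounded away from zero on the rest of $A$. Thus every $(x,f(x))$ with $x\in A$ is even a strongly exposed point of $\operatorname{epi}\overline{\mathrm{co}}\,f$.

Let $a$ be any continuous affine minorant touching $f$ at $(y,-1/k)$, and let $\sigma$ be its slope in the variable $s$. As $y$ is the midpoint of two points of $Q_{k+1}$, we have $a(y,-1/(k+1))\le(k+1)^{-2}$, whence $\sigma<-1/k$. As $\pm y\in Q_k$, we have $a(0,-1/k)\le k^{-2}$. Therefore
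$$a(v)\le k^{-2}+\sigma(1+1/k)<0.$$

Now take $x_0\ne v$ and $x=v$ in (1). The sum of $f(x_0)$ and the terms up to the first arrival at $v$ is negative. The remaining terms form a cycle and have a nonpositive sum. Hence $\widehat f(v)\le0<1=\overline{\mathrm{co}}\,f(v)$.

## 3 Functions with a prescribed closed convex hull

In this section we determine the contact sets of the members of $\mathcal L(g)$. By (3), this determines their subdifferentials.

**Definition 3** *For a nonempty closed convex set $C\subseteq Z$, let $M(C)$ be the set of points of $C$ all of whose neighbourhoods contain a slice of $C$. We put*

$$M(g)=\{x\in\operatorname{dom}g:(x,g(x))\in M(\operatorname{epi}g)\}.$$

The slices are not required to contain the point. The set $M(C)$ is closed, so $M(g)$ is $g$-closed. By Lemma 1, $M(\operatorname{epi}g)=\emptyset$ if $g$ is not epi-pointed.

By (S1), every closed set with closed convex hull $C$ contains $M(C)$. Any one point outside $M(C)$ can be avoided by deleting a small ball. The difficulty is to avoid all these points at once, and for this we use two lemmas.

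Call $(z_j)$ a *$\theta$-sequence* if, for every $j$,

$$\operatorname{dist}\big(\mathrm{co}\{z_1,\dots,z_j\},\ \mathrm{co}\{z_i:i>j\}\big)\ge\theta.$$

Such sequences come from James's work on weak compactness [13]. The first lemma is a local, quantitative form of the dentability of weakly compact sets. Its proof uses the argument of Namioka and Asplund [15]; see [7] for related estimates.

**Lemma 4** *Let $S$ be a bounded slice of a closed convex set $C$. Suppose that every slice of $C$ contained in $S$ has diameter at least $s$. If $0<\theta<s/2$, then $S$ contains a $\theta$-sequence.*

**Proof** Write $S=C\cap\{\ell>\alpha\}$ and choose $\alpha<\alpha'<\sup_S\ell$. The weak* closure $\widetilde S$ of $S$ in $Z^{**}$ is weak* compact and convex, and has the same diameter as $S$. By the Krein–Milman theorem, the set $E$ of its extreme points lying in $\{\ell>\alpha'\}$ is nonempty. Let $B$ be the closed unit ball of $Z^{**}$.

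We claim that for every weak* open set $W$ meeting $E$ and every norm compact set $P\subseteq Z$,

$$W\cap E\not\subseteq P+\theta B.\tag{5}$$

Suppose otherwise, and take $\eta>0$ with $2(\theta+2\eta)<s$. Then $W\cap E$ is covered by finitely many closed balls $L_1,\dots,L_q$ of radius $\theta+\eta$. We may assume that no ball is redundant. The weak* open set $W'=W\setminus\bigcup_{i\ge2}L_i$ then satisfies $\emptyset\neq W'\cap E\subseteq L_1$.

By Choquet's lemma (see [11]), the weak* open slices containing an extreme point of $\widetilde S$ form a base of its weak* neighbourhoods in $\widetilde S$. Hence there are $\xi\in Z^*$ and $\beta\in\mathbb R$ with

$$\emptyset\neq\widetilde S\cap\{\xi>\beta\}\subseteq W'\cap\{\ell>\alpha'\}.\tag{6}$$

Every extreme point of $\widetilde S$ thus belongs to one of the weak* compact convex sets $\widetilde S\cap L_1$ and $\widetilde S\cap\{\xi\le\beta\}$. So $\widetilde S$ is the convex hull of their union.

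Put $\mu=\max_{\widetilde S}\xi>\beta$. Choose $\gamma\in(0,1)$ with $\gamma\operatorname{diam}S\le\eta$, and set

$$T=C\cap\{\xi>\mu-\gamma(\mu-\beta)\}.$$

The set $T$ meets $S$, so (6) and (S2) give $T\subseteq S$. When a point of $T$ is written as a convex combination of points of the two sets above, the weight of the second is less than $\gamma$. Every point of $T$ is therefore within $\eta$ of $L_1$. This gives $\operatorname{diam}T\le2(\theta+2\eta)<s$, a contradiction which proves (5).

Start with $W_1=Z^{**}$. Given a weak* open set $W_j$ meeting $E$, choose $z_j\in W_j\cap S$ and put $P_j=\mathrm{co}\{z_1,\dots,z_j\}$. By (5) and the separation theorem, there is $\xi_j\in Z^*$ of norm one such that

$$W_{j+1}:=W_j\cap\{\xi_j>\max_{P_j}\xi_j+\theta\}$$

meets $E$. All $z_i$ with $i>j$ lie in $W_{j+1}$, so $(z_j)$ is a $\theta$-sequence. $\square$

A family of sets is *$\delta$-separated* if any two distinct members are at distance at least $\delta$. The use of Ramsey's theorem below is in the spirit of Kalton [14].

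**Lemma 5** *Let $S$ be a bounded convex set containing a $\theta$-sequence. If $S$ is covered by the members of finitely many $\delta$-separated families $\mathcal V_1,\dots,\mathcal V_n$, where $\delta>0$, then some member has diameter at least $\theta$.*

**Proof** Let $(z_j)$ be the sequence, and fix an integer $m>\operatorname{diam}S/\delta$. For each $m$-element set $F\subseteq\mathbb N$ put $z_F=\frac1m\sum_{j\in F}z_j\in S$. Colour $F$ by the least $k$ such that $z_F\in\bigcup\mathcal V_k$. By Ramsey's theorem there are $j_1<\dots<j_{2m}$ all of whose $m$-element subsets have the same colour $k$.

Let $F_i=\{j_{i+1},\dots,j_{i+m}\}$ for $0\le i\le m$. For $i<m$ we have

$$\|z_{F_{i+1}}-z_{F_i}\|\le\operatorname{diam}S/m<\delta.$$

So all the $z_{F_i}$ lie in a single member of $\mathcal V_k$. Since $\max F_0<\min F_m$, we have $\|z_{F_0}-z_{F_m}\|\ge\theta$. $\square$

**Proposition 6** *Every nonempty closed convex set $C\subseteq Z$ has closed subsets $A_1\supseteq A_2\supseteq\cdots$, each meeting every slice of $C$, such that $\bigcap_nA_n=M(C)$.*

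**Proof** Balls in this proof are open balls of the metric space $C$. Define

$$\rho(z)=\min\big\{1,\ \inf\{r>0:B(z,r)\text{ contains a slice of }C\}\big\}.$$

This function is $1$-Lipschitz and vanishes exactly on $M(C)$. The balls $B(z,\rho(z)/11)$ with $\rho(z)>0$ have union $C\setminus M(C)$. Well-order them as $(O_i)$. The Lipschitz property gives

$$\operatorname{diam}O_i\le\rho(y)/5\quad\text{for all }y\in O_i.\tag{7}$$

We refine this cover by Stone's method [18]. Let $V_{i,k}$ be the union of the balls $B(z,2^{-k})$ whose centres satisfy two conditions: $i$ is the least index with $z\in O_i$, and $B(z,3\cdot2^{-k})\subseteq O_i$. Then $V_{i,k}\subseteq O_i$, and these sets cover $C\setminus M(C)$. If $i<j$, a centre used in $V_{j,k}$ lies outside $O_i$, hence at distance at least $3\cdot2^{-k}$ from each centre used in $V_{i,k}$. Thus the family $\mathcal V_k=(V_{i,k})_i$ is $2^{-k}$-separated.

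The relatively open sets

$$U_n=\{z\in C:\|z\|<n,\ \rho(z)>1/n\}\cap\bigcup_{k\le n}\bigcup_iV_{i,k}$$

increase to $C\setminus M(C)$. Put $A_n=C\setminus U_n$. It remains to show that $U_n$ contains no slice of $C$.

Suppose it does, and let $s$ be the infimum of the diameters of such slices. Every point $y$ of a slice $S$ satisfies $\rho(y)\le\operatorname{diam}S$, so $1/n\le s\le2n$. Choose a slice $S\subseteq U_n$ with $\operatorname{diam}S<2s$. By Lemma 4, it contains a $\theta$-sequence with $\theta=2s/5$.

The members of $\mathcal V_1,\dots,\mathcal V_n$ that meet $S$ cover $S$. By (7), each has diameter at most $\operatorname{diam}S/5<\theta$. This contradicts Lemma 5. $\square$

We come to the description of the contact sets.

**Theorem 7** *Let $g$ be a proper lsc convex function on a Banach space. A set $K\subseteq\operatorname{dom}g$ is the contact set of some $f\in\mathcal L(g)$ if and only if it is $g$-closed and contains $M(g)$. In that case, for every $\varepsilon\in(0,1]$ one can take*

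$$f(x)=g(x)+\psi(x,g(x))\ \text{ on }\operatorname{dom}g,\qquad f=+\infty\ \text{ elsewhere},\tag{8}$$

*where $\psi:Z\to[0,\varepsilon]$ is $\varepsilon$-Lipschitz.*

*The subdifferentials of the members of $\mathcal L(g)$ are therefore exactly the restrictions of $\partial g$ to these sets $K$. The restriction to $M(g)$, which may be empty, is the smallest.*

**Proof** Let $f\in\mathcal L(g)$. We have seen that $K(f)$ is $g$-closed. The closed set $\operatorname{epi}f$ meets every slice of $\operatorname{epi}g$, so it contains $M(\operatorname{epi}g)$. Hence $M(g)\subseteq K(f)$.

Conversely, let $K$ be $g$-closed and contain $M(g)$. Apply Proposition 6 to $\operatorname{epi}g$, put $\Gamma=\{(x,g(x)):x\in K\}$, and define

$$\psi(z)=\varepsilon\min\Big\{\operatorname{dist}(z,\Gamma),\ \sum_{n\ge1}2^{-n}\min\{1,\operatorname{dist}(z,A_n)\}\Big\},$$

with $\operatorname{dist}(z,\emptyset)=+\infty$. This function is $\varepsilon$-Lipschitz, takes values in $[0,\varepsilon]$, and is at most $2^{-n}$ on $A_n$. Its zero set is $\overline\Gamma\cup M(\operatorname{epi}g)$. Hence the function $f$ in (8) agrees with $g$ at a point of $\operatorname{dom}g$ exactly when that point is in $K$.

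The function $\Psi(x,\tau)=\tau+\psi(x,\tau)$ is continuous, and nondecreasing in $\tau$. If $x_j\to x$ and $\tau<g(x)$, then $f(x_j)\ge\Psi(x_j,\tau)$ for large $j$. So $\liminf f(x_j)\ge\Psi(x,\tau)$, and letting $\tau\uparrow g(x)$ shows that $f$ is lsc.

Finally let $p\in X^*$ and $\alpha<g^*(p)$. For every $n$, the slice of $\operatorname{epi}g$ defined by $\langle p,x\rangle-\tau>\alpha$ contains a point $(x,\tau)\in A_n$. At this point $f(x)\le\Psi(x,\tau)\le\tau+2^{-n}$, so $f^*(p)\ge\alpha-2^{-n}$. Thus $f^*\ge g^*$. Since $f\geq g$, we get $f^*=g^*$, that is $f\in\mathcal L(g)$. $\square$

If $g$ is finite and continuous, locally Lipschitz, or Lipschitz, then so is the function (8). For such $g$, imposing the same regularity on $f$ does not restrict its possible subdifferentials.

Before drawing consequences we record the positive result. It is essentially that of [3] and [4]. We include a proof because Section 4 needs the dentability assumption on $\operatorname{epi}g$ only.

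**Proposition 8** *If $g$ is epi-pointed and every nonempty bounded subset of $\operatorname{epi}g$ is dentable, then $g$ is recoverable.*

**Proof** Let $\Omega=\operatorname{int}(\operatorname{dom}g^*)$, $f\in\mathcal L(g)$ and $p\in\Omega$. We first show that $p$ is a limit of subgradients of $f$. Put $\ell=(p,-1)$, $m=g^*(p)$ and $D=\operatorname{epi}g\cap\{\ell\ge m-1\}$. This set is bounded by Lemma 1.

Bourgain's theorem ([5], see also [16, Chapter 5]) states that if all nonempty subsets of a nonempty closed bounded convex set are dentable, then its strongly exposing functionals are dense in the dual. Take such a functional $\ell'$ for $D$, close to $\ell$ and with $|\ell'-\ell|<1/8$ on $D$. It attains its maximum on $D$ at a point $z$, and the diameters of the slices $D\cap\{\ell'>\ell'(z)-\eta\}$ tend to $0$ with $\eta$.

For $\eta<1/4$ these slices lie in $\{\ell>m-1/2\}$. By (S2) they coincide with the corresponding slices of $\operatorname{epi}g$. So $\ell'$ strongly exposes $\operatorname{epi}g$ at $z$. Rescaling $\ell'$ to $(q,-1)$, we obtain $z=(x,g(x))$ with $x\in M(g)$ and $q\in\partial g(x)=\partial f(x)$. Here $q$ is as close to $p$ as we wish.

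Now fix $x_0^*\in\partial f(x_0)$ and $n\geq1$. Put $q_i=x_0^*+\frac{i}{n+1}(p-x_0^*)$, so that $q_1,\dots,q_{n+1}\in\Omega$. For $1\le i\le n$ choose $x_i^*\in\partial f(x_i)$ with $x_i^*$ tending to $q_i$. The points $x_i\in\partial g^*(x_i^*)$ remain bounded, because $g^*$ is locally Lipschitz on $\Omega$. By Fenchel's equality, the value of this chain in (1), including $f(x_0)$, is

$$\langle x_n^*,x\rangle-g^*(x_0^*)-\sum_{i=1}^n\langle x_i^*-x_{i-1}^*,x_i\rangle.$$

Since the $q_i$ are equally spaced,

$$\langle x_i^*-x_{i-1}^*,x_i\rangle=\langle q_{i+1}-x_i^*,x_i\rangle+o(1)\le g^*(q_{i+1})-g^*(q_i)+o(1).$$

Consequently $\widehat f(x)\ge\langle q_n,x\rangle-g^*(p)+g^*(q_1)-g^*(x_0^*)$. Letting $n\to\infty$ and using lower semicontinuity of $g^*$, we obtain $\widehat f\ge p-g^*(p)$.

This inequality extends to each $p\in\operatorname{dom}g^*$ by convexity, on approaching $p$ along a segment from $\Omega$. Thus $\widehat f\ge g$, and (2) gives equality. $\square$

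Call $g$ *flat* if its domain is a closed affine subspace on which it agrees with a continuous affine function. The next statement answers ($\mathcal Q_1$).

**Corollary 9** *For $x_0\in\operatorname{dom}\partial g$, define $g_{x_0}$ by applying formula (1) to $g$, with $x_1,\dots,x_n$ restricted to $M(g)\cup\{x_0\}$.*

*(a) The function $g_{x_0}$ is the least of the convex integrals, based at $x_0$, of the functions $f\in\mathcal L(g)$ with $x_0\in\operatorname{dom}\partial f$. Hence $g$ is recoverable if and only if $g_{x_0}=g$ for every $x_0\in\operatorname{dom}\partial g$.*

*(b) If $g$ is not epi-pointed, it is recoverable if and only if it is flat.*

*(c) If $X$ has the RNP, in particular if $X=\mathbb R^d$, then $g$ is recoverable if and only if it is epi-pointed or flat.*

**Proof** The set $M(g)\cup\{x_0\}$ is $g$-closed. By Theorem 7 it is the smallest contact set containing $x_0$, which proves (a).

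In (b) we have $M(g)=\emptyset$, so

$$g_{x_0}(x)=g(x_0)+\sup\{\langle p,x-x_0\rangle:p\in\partial g(x_0)\}.$$

If $g$ is flat, this equals $g$ by the Hahn–Banach theorem.

Conversely, let $g$ be recoverable and fix $p\in\operatorname{dom}g^*$. For each $x_0\in\operatorname{dom}\partial g$, the function $g(x_0+\cdot)-g(x_0)-p$ is positively homogeneous and bounded below, hence nonnegative. So $x_0$ belongs to the closed convex set $L=\operatorname{argmin}(g-p)$. Since $\operatorname{dom}\partial g$ is dense in $\operatorname{dom}g$ [6], we obtain $\operatorname{dom}g=L=\operatorname{dom}\partial g$. Homogeneity now shows that $L$ is a cone with vertex at each of its points. It is therefore an affine subspace, and $g$ is flat.

Part (c) follows from (b) and Proposition 8. $\square$

**Remark** Let $g$ be a $C^\infty$ convex function on $\mathbb R^d$ which is not epi-pointed. Then every closed set is $\operatorname{dom}\partial f$ for some $C^\infty$ function $f\in\mathcal L(g)$. Indeed, the continuous function $f-g$ in (8) can be replaced by a smaller nonnegative smooth function with the same zero set. Thus the failure exhibited in [3, Example 1] occurs, with smooth $f$, for every such $g$ which is not affine. On the line, a convex function which is not epi-pointed is affine, in agreement with [3, Corollary 8].

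**Corollary 10** *Suppose that the unit ball of $X$ is not dentable, and let $g=\frac12\|\cdot\|^2$. For every closed set $K\ni0$ and every $\varepsilon>0$, there is a locally Lipschitz $f\in\mathcal L(g)$ with $f\le g+\varepsilon$ and $\operatorname{dom}\partial f=K$. For $K=\{0\}$ we have $\widehat f=0$.*

**Proof** Let all slices of the unit ball have diameter at least $\delta>0$. A slice of $\operatorname{epi}g$ containing $(y,\tau)$ contains $S\times\{\tau\}$ for some slice $S$ of the ball of radius $\|y\|$ about the origin. Its diameter is therefore at least $\delta\|y\|$. Hence $M(g)\subseteq\{0\}$ and Theorem 7 applies. The last assertion follows from $\partial g(0)=\{0\}$. $\square$

This applies to the usual norms of $c_0$, $\ell_\infty$, $C[0,1]$ and $L_1[0,1]$. By [10], it also applies to some equivalent norm on every space without the RNP.

Example 2 shows that $g$ need not be recoverable when its epigraph is generated by strongly exposed points and vertical half-lines. That condition is not necessary either, nor is dense Fréchet differentiability of $g^*$.

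**Example 11** Let $g$ be the indicator function of $\{(y,s)\in c_0\times\mathbb R:\|y\|_\infty+|s|\le1\}$. The two vertices $(0,\pm1)$ are strongly exposed. A slice of $\operatorname{epi}g$ containing $((y,s),\tau)$ has diameter at least $2(1-|s|)$. So $M(g)$ consists of the two vertices only.

From any base point, take $x_0^*=0$, $x_1=(0,\pm1)$ and $x_1^*=r(y^*,\pm1)$ with $r\geq0$ and $\|y^*\|_1\le1$. These chains give $g_{x_0}(y,s)\ge r(\|y\|_\infty+|s|-1)$ for all $r\ge0$, so $g$ is recoverable. However, $g^*(y^*,\sigma)=\max\{\|y^*\|_1,|\sigma|\}$ is nowhere Fréchet differentiable on the open set $\{\|y^*\|_1>|\sigma|\}$.

## 4 Functions with a prescribed subdifferential

We turn to ($\mathcal Q_2$). Fix a lsc function $f$ and $x_0\in\operatorname{dom}\partial f$, and write $g=\overline{\mathrm{co}}\,f$ and $u=\widehat f$. For $t\in(0,1)$ define

$$C_t=\operatorname{cl}\big((1-t)\operatorname{epi}u+t\operatorname{epi}g\big),$$
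$$G_t=\operatorname{cl}\{(x,(1-t)u(x)+tg(x)):x\in\operatorname{dom}\partial f\}.$$

Then $\emptyset\neq G_t\subseteq C_t$ and $\operatorname{epi}g\subseteq C_t\subseteq\operatorname{epi}u$. The set $C_t$ is the epigraph of a proper lsc convex function. Its nonvertical supporting hyperplanes at points of $G_t$ reproduce $\partial f$ exactly.

**Lemma 12** *For $(x,\tau)\in Z$ and $p\in X^*$ the following are equivalent:*

*(i) $(x,\tau)\in G_t$, and $(p,-1)$ attains its maximum over $C_t$ at $(x,\tau)$;*

*(ii) $p\in\partial f(x)$ and $\tau=(1-t)u(x)+tf(x)$.*

**Proof** The supremum of $(p,-1)$ over $C_t$ is $m=(1-t)u^*(p)+tg^*(p)$. Under (ii), relations (2) and (3) give $f(x)=g(x)$ and $p\in\partial u(x)\cap\partial g(x)$. Fenchel's equality yields (i).

Assume (i). Choose $x_n\in\operatorname{dom}\partial f$ with $x_n\to x$ and $(1-t)u(x_n)+tg(x_n)\to\tau$. Lower semicontinuity gives $\tau\ge(1-t)u(x)+tg(x)$, so

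$$m=\langle p,x\rangle-\tau\le(1-t)\big(\langle p,x\rangle-u(x)\big)+t\big(\langle p,x\rangle-g(x)\big)\le m.$$

Hence $p\in\partial g(x)$ and $\tau=(1-t)u(x)+tg(x)$. As both $u$ and $g$ are lsc, the last equality forces $g(x_n)\to g(x)$. Since $K(f)$ is $g$-closed, $x\in K(f)$, and (ii) follows from (3). $\square$

We would like to remove all other subgradients by Theorem 7, but $M(C_t)$ might contain points outside $G_t$. A single bounded nondentable set suffices to eliminate them.

**Lemma 13** *Let $C$ be the epigraph of a proper lsc convex function, and let $t\in(0,1)$. Let $G,D\subseteq C$ be nonempty, with $G$ closed and $D$ bounded and not dentable. Then there is a proper lsc convex function whose epigraph $C'$ satisfies:*

*(a) $G\subseteq C'\subseteq C$, and $\operatorname{dist}(z,C')\le t\|z-d\|$ for all $z\in C$ and $d\in D$;*

*(b) a functional attaining its maximum over $C'$ at a point of $G$ also attains its maximum over $C$ there;*

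*(c) $M(C')\subseteq G$.*

**Proof** Put $\lambda(z)=t\min\{1,\operatorname{dist}(z,G)^2\}$ and

$$C'=\overline{\mathrm{co}}\ \bigcup_{z\in C}\big((1-\lambda(z))z+\lambda(z)D\big).\tag{9}$$

Property (a) is immediate. Let $z$ move up a vertical half-line in $C$. Since $\lambda\le t<1$, we obtain points of $C'$ whose components in $X$ are bounded and whose last components tend to $+\infty$. So $(0,1)$ is a recession direction of $C'$. Together with $C'\subseteq C$, this shows that $C'$ is an epigraph of the required kind.

Suppose that $\ell\in Z^*$ attains its maximum over $C'$ at $z\in G$. Given $c\in C$, put $z_s=z+s(c-z)$. As $s\downarrow0$ we have $\lambda(z_s)=O(s^2)$, so $C'$ contains points $z+s(c-z)+O(s^2)$. Therefore $\ell(c-z)\le0$, which proves (b).

Let all slices of $D$ have diameter at least $\delta>0$, and let $w\in M(C')$. Choose slices $S_n$ of $C'$ contained in the balls $B(w,1/n)$. By (S1) and (9), $S_n$ contains a point

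$$w_n=(1-\lambda_n)z_n+\lambda_nd_n,\qquad z_n\in C,\quad d_n\in D,\quad\lambda_n=\lambda(z_n).$$

It then contains $(1-\lambda_n)z_n+\lambda_nD_n$ for some slice $D_n$ of $D$. Thus $\lambda_n\delta\le2/n$, which implies $\operatorname{dist}(z_n,G)\to0$. Since $D$ is bounded and $w_n\to w$, we also have $z_n\to w$. Hence $w\in G$. $\square$

**Theorem 14** *Let $f$ be a proper lsc function on a Banach space, and let $\widehat f$ be its convex integral based at $x_0\in\operatorname{dom}\partial f$. There are lsc functions $h_t\ge\widehat f$, $0<t<1$, such that*

$$\partial h_t=\partial f,\qquad h_t=(1-t)\widehat f+tf\ \text{ on }\operatorname{dom}\partial f,\tag{10}$$

*and $\operatorname{dist}(z,\operatorname{epi}h_t)\to0$ as $t\to0$, for every $z\in\operatorname{epi}\widehat f$.*

*Consequently, $\widehat f$ is the greatest lsc function lying below every lsc function $h$ with $\partial h=\partial f$ and $h(x_0)=f(x_0)$.*

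**Proof** Every $h$ as in the last sentence satisfies $h\ge\widehat h=u$. By (2), this applies to any lsc function satisfying (10). Moreover, once the convergence is proved, a closed epigraph containing every $\operatorname{epi}h_t$ must contain $\operatorname{epi}u$. So it is enough to obtain (10) and the convergence.

If $u=g$, take $h_t=\min\{f,g+t\}$. It belongs to $\mathcal L(g)$ and has the same contact set as $f$, so both requirements hold.

Suppose $u\ne g$. By Proposition 8, at least one of the following cases occurs.

*Case 1: $g$ is not epi-pointed.* The function with epigraph $C_t$ lies below $g$, so it is not epi-pointed either. Hence $M(C_t)=\emptyset$, and we put $C_t'=C_t$.

*Case 2: $\operatorname{epi}g$ contains a nonempty bounded set $D$ which is not dentable.* We obtain $C_t'$ by applying Lemma 13 to $C_t$, $G_t$ and $D$, using the same $D$ for all $t$.

In either case $C_t'=\operatorname{epi}k_t$ for a proper lsc convex function $k_t$, and $M(C_t')\subseteq G_t\subseteq C_t'$. Furthermore, $C_t$ and $C_t'$ have the same supporting functionals at each point of $G_t$. The set

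$$K_t=\{x\in\operatorname{dom}k_t:(x,k_t(x))\in G_t\}$$

is $k_t$-closed and contains $M(k_t)$. Theorem 7 provides $h_t\in\mathcal L(k_t)$ with contact set $K_t$ and $h_t\le k_t+t$.

By (3), $p\in\partial h_t(x)$ if and only if $(p,-1)$ attains its maximum over $C_t'$ at some point $(x,\tau)\in G_t$. In that event $\tau=k_t(x)=h_t(x)$. We may replace $C_t'$ by $C_t$ in this condition, so Lemma 12 gives (10).

Finally, let $z\in\operatorname{epi}u$. The point $z_t=(1-t)z+t(x_0,g(x_0))$ belongs to $C_t$ and tends to $z$. Its distance to $C_t'$ is zero in Case 1 and $O(t)$ in Case 2. Since $C_t'+(0,t)\subseteq\operatorname{epi}h_t$, the convergence follows. $\square$

**Corollary 15** *If $\widehat f\ne\overline{\mathrm{co}}\,f$ for some base point, there is a lsc function $h$ with $\partial h=\partial f$ such that $\overline{\mathrm{co}}\,h$ and $\overline{\mathrm{co}}\,f$ do not differ by a constant.*

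**Proof** The closed convex hulls of $f$ and $h_t$ agree at $x_0$. If they differed by a constant for every $t$, we would have $\overline{\mathrm{co}}\,f\le h_t$ for every $t$. The convergence in Theorem 14 would then give $\overline{\mathrm{co}}\,f\le\widehat f$, hence equality by (2). $\square$

Thus, whenever formula (1) fails, the subdifferential itself does not determine the closed convex hull up to a constant. The converse of Corollary 15 is false. On $\mathbb R^2$, apply Theorem 7 with $K=\{(0,0)\}$ to the functions $(a,b)\mapsto|b|$ and $(a,b)\mapsto|b|+b^2$, neither of which is epi-pointed. The two resulting functions have the same subdifferential, and (1) recovers the hull of the first.
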